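# A Projected-Search Interior-Point Method with Sparse Shifts: Sharp Dimension-Free Iteration Bounds for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a few variables reach their bounds, a projected-search interior-point method projects them instead of shortening the Newton step. This paper determines what projection can save for a convex quadratic program with $m$ inequality constraints and a strictly feasible primal-dual starting point. The method studied is the iteration of Gill and Zhang with zero penalty and barrier parameters, modified so that each displacement made by the projection is retained as a shift of a primal or dual bound. Let $L=\ln(1/\epsilon)$. From a point on the central path, a constant step reduces the duality gap by the factor $\epsilon$ in $\lceil L+L^2/(4\delta)\rceil$ iterations while shifting at most $\delta m$ constraints. This count is independent of the dimensions and the data. The shifts are sparse, but they need not be small. For prescribed steps, the bound on the fraction of shifted constraints is exact as $m\to\infty$. For deterministic rules that observe only the slacks, multipliers and their directions, and whose steps and requested gap reductions are bounded away from zero, neither line search nor centering improves the order $L^2/\delta$. Without centering, the constant $1/4$ is also optimal for such rules as $\delta\to0$ and $L/\ln(1/\delta)\to\infty$.

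**Keywords:** Convex quadratic programming, interior-point methods, projected-search methods, primal and dual shifts, affine scaling, iteration complexity.

## 1 Introduction

The subject of this paper is the number of Newton directions needed by a projected-search interior-point method for the quadratic program

$$\underset{x\in\mathbb{R}^n,\,s\in\mathbb{R}^m}{\text{minimize}}\;\; f(x)=g^{\mathrm T}x+\tfrac12x^{\mathrm T}Hx\quad\text{subject to}\quad c(x)-s=0,\quad s\ge0, \tag{QPs}$$

where $H$ is symmetric positive semidefinite and $c$ is an affine function with Jacobian $J$.

A conventional interior-point method shortens the entire step as soon as one slack or multiplier approaches zero. Gill and Zhang [1], building on [2, 3], project the offending components instead. They establish global convergence and observe that projection saves many iterations, most of all on quadratic programs, but they give no iteration bound. Their construction suggests the following question. *If a small fraction $\delta$ of the constraints may be projected, must the number of iterations still grow with $m$?*

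The answer is no, provided that the starting point is strictly feasible and well centered, and that the method does not try to undo its projections. We take the iteration of [1] with zero penalty and barrier parameters and retain each projection as a shift of the corresponding primal or dual bound. Let $L=\ln(1/\epsilon)$. From a point on the central path,

$$\Big\lceil L+\frac{L^2}{4\delta}\Big\rceil$$

iterations reduce every complementarity product by the factor $\epsilon$ and leave all but $\delta m$ constraints unshifted (Corollary 3.1). This is a backward-error guarantee in which the error is measured by the number of altered constraints. It does not bound the size of the alterations or the distance to a solution of (QPs).

The upper bound has a short proof, and most of the paper is devoted to showing that it is sharp for this family of methods. The main tool is the fact that a projected variable removes the restrictions that one Newton direction places on later ones. In consequence, the directions on a linear program can be almost arbitrary (Lemma 4.1). This yields the exact worst case for prescribed steps (Theorem 4.1). It also yields lower bounds for deterministic adaptive rules that observe only the slacks, multipliers and their directions, and whose steps and requested gap reductions are bounded away from zero. Among these rules, no line search improves the leading term $L^2/(4\delta)$ for small $\delta$ and high accuracy (Theorem 4.2), and centering does not improve its order (Theorem 4.3).

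The closest earlier result is the $O(mL^2)$ bound of Monteiro, Adler and Resende [4] for primal-dual affine scaling. The idea of letting second-order errors accumulate along an uncentered run is theirs, and their bound is recovered when $\delta$ is just below $1/m$, so that nothing is projected. With centering, an unshifted solution is obtained in $O(\sqrt m\,L)$ iterations [5]. For linear programs, $m$ may be replaced by $n$ at the cost of logarithmic factors [6]. Smaller exponents are known for special structures, such as M-matrices (Vladu [7]) and unit-capacity flows, for which Mądry [8] perturbs the few arcs that obstruct a long step. Ulbrich and Ulbrich [9] use pointwise projections in an interior-point method in function space.

The classical methods give a stronger guarantee than the one considered here. However, we know of no previous bound for the weaker guarantee that is independent of the dimensions and conditioning, and polylogarithmic in $1/\epsilon$. The new bound is smaller than $\sqrt m\,L$ whenever $\delta\gg L/\sqrt m$.

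The paper has six sections. Section 2 reviews the iteration of Gill and Zhang and defines the notion of solution. Section 3 presents the method and its iteration bound, and Section 4 establishes the lower bounds. Section 5 shows that both the projection and the retention of the shifts are needed. Conclusions are drawn in Section 6.

### 1.1 Notation and terminology

The notation follows [1]. The vector of ones is $e$, the componentwise product of $a$ and $b$ is $a\cdot b$, and $[a_k]_i$ is the $i$th component of $a$ at iteration $k$. The subscript $k$ is omitted when a single iteration is under discussion. The maximum of two vectors is taken componentwise. Throughout, $\epsilon$ and $\delta$ lie in $(0,1)$ and $L=\ln(1/\epsilon)$. All arithmetic is exact.

## 2 Background

A point $v=(x,s,y,w)$ is a primal-dual solution of (QPs) if

$$\nabla f(x)=J^{\mathrm T}y,\quad y=w,\quad c(x)=s,\quad s\cdot w=0,\quad s\ge0,\quad w\ge0. \tag{1}$$

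Gill and Zhang apply Newton's method to a perturbation of (1) defined by a penalty parameter $\mu^P$ and a barrier parameter $\mu^B$, and project the resulting step onto a box. Let

$$p=s-c(x)\quad\text{and}\quad q=w-y.$$

If $\mu^P=\mu^B=0$ and $\nabla f(x)=J^{\mathrm T}y$, their Newton equations [1, (5)] are

$$H\Delta x=J^{\mathrm T}\Delta y,\quad \Delta y-\Delta w=q,\quad J\Delta x-\Delta s=p,\quad w\cdot\Delta s+s\cdot\Delta w=-s\cdot w, \tag{2}$$

and their box [1, (15)] is $\Omega=\{v:s\ge0,\ w\ge0\}$. The next iterate is $\mathbf{proj}_\Omega(v+\alpha\Delta v)$.

The projection increases some components of $s$ and $w$ without changing $x$ or $y$, so it creates nonnegative residuals $p$ and $q$. The equations (2) attempt to remove these residuals. They may instead be regarded as data for the shifted problem

$$\underset{x}{\text{minimize}}\;\; f(x)+q^{\mathrm T}c(x)\quad\text{subject to}\quad c(x)\ge-p, \tag{3}$$

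in which the bounds $c(x)\ge0$ and $y\ge0$ have been relaxed to $c(x)\ge-p$ and $y\ge-q$. Shifted problems of this kind are used by Forsgren, Gill and Wong [10] and Cartis and Yan [11]. If $v\in\Omega$ and $\nabla f(x)=J^{\mathrm T}y$, then $(x,w)$ is primal-dual feasible for (3), with duality gap $s^{\mathrm T}w$.

**Assumption 2.1.** *The starting point satisfies $s_0=c(x_0)>0$, $w_0=y_0>0$ and $\nabla f(x_0)=J^{\mathrm T}y_0$.*

**Definition 2.1.** *An index $i$ is* shifted *if $p_i$ or $q_i$ is nonzero. A point $v\in\Omega$ is an* $(\epsilon,\delta)$-solution *if $\nabla f(x)=J^{\mathrm T}y$, $p\ge0$, $q\ge0$, $s^{\mathrm T}w\le\epsilon\,s_0^{\mathrm T}w_0$, and at most $\delta m$ indices are shifted.*

## 3 A Projected-Search Method with Retained Shifts

### 3.1 The algorithm

The method partitions $\{1,\dots,m\}$ into three sets. An index belongs to $\mathcal I$ while $s_i$ and $w_i$ are both positive. It moves permanently to $\mathcal P$ if $s_i$ reaches zero first, and to $\mathcal D$ if $w_i$ does. The search direction satisfies

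$$H\Delta x=J^{\mathrm T}\Delta y,\qquad \Delta y=\Delta w,\qquad J\Delta x=\Delta s, \tag{4a}$$

$$w_i\Delta s_i+s_i\Delta w_i=\tau_i-s_iw_i\ \ (i\in\mathcal I),\qquad \Delta s_i=0\ \ (i\in\mathcal P),\qquad \Delta w_i=0\ \ (i\in\mathcal D), \tag{4b}$$

where $\tau\ge0$ is a target for the complementarity products. The upper bound uses $\tau=0$. Other targets are included so that centering is covered by the lower bounds.

For $\tau=0$, the equations (4) are (2) with $p$ and $q$ deleted from the right-hand side. When $s_i=w_i=0$, the last equation of (2) is void and (4b) supplies a convention.

**Algorithm 1** Projected search with retained shifts.

1: Set $\mathcal I_0\leftarrow\{1,\dots,m\}$; $\mathcal P_0\leftarrow\emptyset$; $\mathcal D_0\leftarrow\emptyset$;
2: **for** $k=0,1,\dots$ **do**
3: &emsp;Choose $\tau_k\ge0$ and compute any solution $\Delta v_k$ of (4);
4: &emsp;Choose $\alpha_k\in(0,1]$ and set $v_{k+1}\leftarrow\mathbf{proj}_\Omega(v_k+\alpha_k\Delta v_k)$;
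5: &emsp;$\mathcal P_{k+1}\leftarrow\mathcal P_k\cup\{i\in\mathcal I_k:[s_{k+1}]_i=0\}$;
6: &emsp;$\mathcal D_{k+1}\leftarrow\mathcal D_k\cup\{i\in\mathcal I_k:[w_{k+1}]_i=0\}$;
7: &emsp;$\mathcal I_{k+1}\leftarrow\mathcal I_k\setminus(\mathcal P_{k+1}\cup\mathcal D_{k+1})$;
8: **end for**

### 3.2 Complexity analysis

For $i\in\mathcal I$, define

$$\pi_i=s_iw_i,\qquad \phi_i=1-\tau_i/\pi_i\le1,\qquad z_i=\Delta w_i/w_i-\Delta s_i/s_i.$$

The first equation of (4b) gives

$$\Delta s_i=-\tfrac12s_i(\phi_i+z_i)\quad\text{and}\quad \Delta w_i=-\tfrac12w_i(\phi_i-z_i). \tag{5}$$

An index $i\in\mathcal I$ is said to *cross* if $s_i+\alpha\Delta s_i$ or $w_i+\alpha\Delta w_i$ is negative, i.e., if

$$\alpha|z_i|>2-\alpha\phi_i. \tag{6}$$

**Lemma 3.1.** *Under Assumption 2.1, the following hold at every iteration.*

**(i)** *The three index sets form a partition. If $i\in\mathcal I$, then $s_i>0$, $w_i>0$ and $i$ is not shifted. Moreover, $s_i=0$ on $\mathcal P$ and $w_i=0$ on $\mathcal D$.*

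**(ii)** *$\nabla f(x)=J^{\mathrm T}y$, $p\ge0$ and $q\ge0$. An index that crosses is shifted at all later iterates, with $c_i(x)<0$ or $y_i<0$.*

**(iii)** *The equations (4) have a solution, and $\Delta s_i$ and $\Delta w_i$ are unique for $i\in\mathcal I$.*

**(iv)** *$\sum_{i\in\mathcal I}\pi_iz_i^2\le\sum_{i\in\mathcal I}\pi_i\phi_i^2$.*

*Proof.* The proof is by induction. Suppose that (i) and (ii) hold at the current iterate, as they do initially. The nonnegative quadratic function

$$\tfrac12d^{\mathrm T}Hd+\tfrac12\sum_{i\in\mathcal I}(w_i/s_i)\big([Jd]_i+s_i\phi_i\big)^2$$

has a minimizer $\Delta x$ subject to $[Jd]_i=0$ for $i\in\mathcal P$. Its optimality conditions give (4), with the multipliers providing $\Delta w_i$ on $\mathcal P$. The difference $(\tilde x,\tilde s,\tilde y,\tilde w)$ of two solutions satisfies

$$0\le\tilde x^{\mathrm T}H\tilde x=\tilde s^{\mathrm T}\tilde w=-\sum_{i\in\mathcal I}(w_i/s_i)\tilde s_i^2,$$

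which proves (iii). Part (iv) follows from

$$0\le\Delta x^{\mathrm T}H\Delta x=\Delta s^{\mathrm T}\Delta w=\tfrac14\sum_{i\in\mathcal I}\pi_i(\phi_i^2-z_i^2).$$

For $i\in\mathcal I$, the ratios $(s_i+\alpha\Delta s_i)/s_i$ and $(w_i+\alpha\Delta w_i)/w_i$ sum to $2-\alpha\phi_i>0$, so $i$ cannot enter both $\mathcal P$ and $\mathcal D$. By (4a), the unprojected step preserves $\nabla f(x)-J^{\mathrm T}y$, $p$ and $q$. The projection can only increase $p$ and $q$, and it does not alter an index that remains in $\mathcal I$. If an index crosses, then $c_i(x)$ or $y_i$ becomes negative, and (4) holds that quantity fixed thereafter. Hence (i) and (ii) hold at the next iterate. □

For zero targets, define

$$\theta_k=\frac{\alpha_k}{2-\alpha_k}\in(0,1]\quad\text{and}\quad t_k=\Big(\prod_{j<k}(1+\theta_j)^2\Big)\,s_k\cdot w_k.$$

Then $1-\alpha/2=1/(1+\theta)$, and (5) gives

$$s_i+\alpha\Delta s_i=s_i\frac{1-\theta z_i}{1+\theta}\quad\text{and}\quad w_i+\alpha\Delta w_i=w_i\frac{1+\theta z_i}{1+\theta}.$$

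Consequently,

$$[t_{k+1}]_i=[t_k]_i\max\{1-\theta_k^2z_i^2,\,0\}\quad\text{for } i\in\mathcal I_k. \tag{7}$$

**Theorem 3.1.** *Under Assumption 2.1, any $K$ iterations of Algorithm 1 with zero targets satisfy*

$$s_K\cdot w_K\le\Big(\prod_{k<K}(1-\tfrac12\alpha_k)^2\Big)\,s_0\cdot w_0, \tag{8}$$

$$\sum_{i\notin\mathcal I_K}[s_0\cdot w_0]_i\le\Big(1-\prod_{k<K}(1-\theta_k^2)\Big)\,s_0^{\mathrm T}w_0. \tag{9}$$

*Proof.* By (7), $t_K\le t_0$, which is (8). Summing (7) and applying Lemma 3.1(iv) with $\phi_i=1$ gives $e^{\mathrm T}t_{k+1}\ge(1-\theta_k^2)e^{\mathrm T}t_k$. As $t_K$ vanishes outside $\mathcal I_K$,

$$\sum_{i\in\mathcal I_K}[t_0]_i\ge e^{\mathrm T}t_K\ge\Big(\prod_{k<K}(1-\theta_k^2)\Big)e^{\mathrm T}t_0,$$

which is (9). □

Thus progress is of first order in the step, while the share of projected constraints is of second order. Let $\gamma=m\min_i[s_0\cdot w_0]_i/s_0^{\mathrm T}w_0$, so that $\gamma=1$ on the central path.

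**Corollary 3.1.** *Let Assumption 2.1 hold and set $K=\lceil L+L^2/(4\gamma\delta)\rceil$. With zero targets and the constant step $\alpha=L/K$, the iterate $v_K$ is an $(\epsilon,\delta)$-solution, and $s_K\cdot w_K\le\epsilon\,s_0\cdot w_0$.*

*Proof.* The factor in (8) is at most $\exp(-K\alpha)=\epsilon$. The factor in (9) is at most

$$K\theta^2=\frac{KL^2}{(2K-L)^2}\le\frac{L^2}{4(K-L)}\le\gamma\delta.$$

Each term on the left of (9) is at least $\gamma s_0^{\mathrm T}w_0/m$, so there are at most $\delta m$ terms. Lemma 3.1(i)–(ii) gives the remaining requirements. □

For a problem on a box, a suitable starting point is always available.

**Corollary 3.2.** *Consider the minimization of a convex quadratic $f$ over $0\le x\le e$, and suppose that $G=\|\nabla f(e/2)\|_\infty>0$. In $\lceil L+L^2/\delta\rceil$ iterations, Algorithm 1 finds $x\in\mathbb R^n$ such that*

$$0<x_j<1\quad\text{and}\quad\max_{0\le\xi\le1}\,(x_j-\xi)[\nabla f(x)]_j\le\epsilon G$$

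*for all but at most $\delta n$ indices $j$.*

*Proof.* Take $c(x)=(x,e-x)$, $x_0=e/2$ and $w_0=\big(Ge+\frac12\nabla f(x_0),\,Ge-\frac12\nabla f(x_0)\big)$. The initial products lie in $[G/4,3G/4]$ and have mean $G/2$, so $\gamma\ge1/2$. The proof of Corollary 3.1, with $1/2$ and $\delta/2$ in place of $\gamma$ and $\delta$, shows that at most $\delta n$ constraints leave $\mathcal I$. If both bounds on $x_j$ remain in $\mathcal I$, then $0<x_j<1$ and $[\nabla f(x)]_j=w'-w''$, where $w',w''>0$, $x_jw'\le\epsilon G$ and $(1-x_j)w''\le\epsilon G$. The result follows. □

## 4 Lower Bounds

Every problem in this section is a linear program of the form

$$f(x)=e^{\mathrm T}Jx,\qquad c(x)=e+Jx,\qquad x_0=0,\qquad s_0=y_0=w_0=e. \tag{LP}$$

The starting point lies on the central path, and the initial gap is $m$.

**Definition 4.1.** *A* strategy *is a deterministic rule that chooses each $\tau_k$ and $\alpha_k$ from the vectors $s_j$, $w_j$, $\Delta s_j$ and $\Delta w_j$ computed so far. It has* floor *$\omega\in(0,1]$ if it always chooses $\alpha_k\ge\omega$ and $e^{\mathrm T}\tau_k\le(1-\omega)s_k^{\mathrm T}w_k$.*

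In particular, the step may depend on the current direction. For (LP), the available vectors determine $f$, $c$, $s$, $y$ and $w$ along the whole search path. A line search on any merit function of these quantities is therefore a strategy.

### 4.1 Realizing a sequence of directions

The worst-case problems are found by choosing the directions first and $J$ afterwards, in the manner of the resisting oracles of Nemirovski and Yudin [12].

A *simulated run* of a strategy starts from $s_0=w_0=e$. At iteration $k$ the strategy chooses $\tau_k$, and an adversary chooses numbers $z_i$, $i\in\mathcal I_k$, such that

$$\sum_{i\in\mathcal I_k}\pi_iz_i^2=\sum_{i\in\mathcal I_k}\pi_i\phi_i^2. \tag{10}$$

These define $\Delta s_k$ and $\Delta w_k$ on $\mathcal I_k$ by (5). The other components are specified below. The strategy then chooses $\alpha_k$, and $s$, $w$ and the index sets are updated as in Algorithm 1. Every iteration $j$ is required to move some index $a_j$ into $\mathcal P$ and some index $b_j$ into $\mathcal D$.

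To complete the directions at iteration $k$, note that $[\Delta s_j]_{a_j}\ne0$ and $[\Delta s_l]_{a_j}=0$ for $l>j$, and similarly for $\Delta w$ and $b_j$. The matrices

$$\big([\Delta s_l]_{a_j}\big)_{l,j<k}\quad\text{and}\quad\big([\Delta w_l]_{b_j}\big)_{l,j<k} \tag{11}$$

are therefore triangular and nonsingular. Set all components outside $\mathcal I_k$ to zero, except for $[\Delta w_k]_{a_j}$ and $[\Delta s_k]_{b_j}$ with $j<k$. Give these the unique values for which

$$\Delta s_l^{\mathrm T}\Delta w_k=0\quad\text{and}\quad\Delta w_l^{\mathrm T}\Delta s_k=0\quad\text{for all } l<k. \tag{12}$$

The completed directions satisfy (4b).

**Lemma 4.1.** *For every simulated run of $N\ge1$ iterations there is a problem (LP) on which the first $N$ directions of Algorithm 1, with the same strategy, are unique and reproduce the simulated run.*

*Proof.* By (5) and (10), $\Delta s_k^{\mathrm T}\Delta w_k=0$. Together with (12), this gives $\Delta s_l^{\mathrm T}\Delta w_k=0$ for all $l,k<N$.

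Let the first $N$ columns of $J$ be $\Delta s_0,\dots,\Delta s_{N-1}$. For each $i\in\mathcal P_N\setminus\{a_0,\dots,a_{N-1}\}$, append a column that has a one in position $i$, is otherwise supported on $\{b_0,\dots,b_{N-1}\}$, and is orthogonal to every $\Delta w_k$. Such a column exists by the nonsingularity of the second matrix in (11), with $k=N$. Then each $\Delta s_k$ lies in the range of $J$, and $J^{\mathrm T}\Delta w_k=0$. Hence the simulated directions extend to solutions of (4).

The rows of $J$ indexed by $\mathcal P_N$ form a square block-triangular matrix $B$. Its diagonal blocks are the transpose of the first matrix in (11) and an identity, so $B$ is nonsingular. By Lemma 3.1(iii) and (4b), the difference of two solutions at iteration $k<N$ has $\tilde s$ supported on $\mathcal D_k$ and $\tilde w$ supported on $\mathcal P_k$. The first property gives $B\tilde x=0$, so $\tilde x=0$ and $\tilde s=0$. The second, with $J^{\mathrm T}\tilde w=0$, gives $\tilde w=0$. By induction, the strategy receives the same information and makes the same choices in both runs. □

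### 4.2 Prescribed steps

**Theorem 4.1.** *Fix $\alpha_0,\dots,\alpha_{K-1}\in(0,1)$ and use zero targets. For all sufficiently large $m$ there is a problem (LP) on which (8) holds with equality on $\mathcal I_K$, and the number of shifted indices at $v_K$ is at least*

$$\Big(1-\prod_{k<K}(1-\theta_k^2)\Big)m-K.$$

*Proof.* Let $n_k=|\mathcal I_k|$ and suppose that $[t_k]_i=1$ on $\mathcal I_k$. Let $r_k$ be the largest integer less than $\theta_k^2n_k$. The adversary sets $z_i=\pm\sqrt{n_k/r_k}$ on $r_k$ indices, using both signs, and $z_i=0$ elsewhere. Then (10) holds and the $r_k$ chosen indices cross. By (7), the others retain $t_i=1$. Moreover,

$$(1-\theta_k^2)n_k<n_{k+1}\le(1-\theta_k^2)n_k+1.$$

The first inequality ensures that every $r_k\ge2$ when $m$ is large, so this is a simulated run. The second gives $n_K\le m\prod_{k<K}(1-\theta_k^2)+K$. Lemma 4.1 completes the proof. □

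### 4.3 Line searches

A line search could defeat the preceding example by stopping just before the crossing, or by going far beyond it. The next construction spreads the crossings over all step lengths.

**Theorem 4.2.** *Let $L\ge4$, let $K\ge4L^2$ be an integer, and let $\omega\in(0,1]$. For all sufficiently large $m$ and every strategy with zero targets and floor $\omega$, there is a problem (LP) with the following property. If $k\le K$ and $s_k^{\mathrm T}w_k\le\epsilon m$, then the number of shifted indices at $v_k$ is at least*

$$\frac{L^2}{4K}\Big(1-\frac{3L^2}{2K}-\frac{9\ln K}{L}\Big)m.$$

*Proof.* Let $\beta=L/(2K)$ and $\kappa=1-3\beta L$. Then $\beta\le1/32$, $K\beta^2\le1/16$ and $\kappa\ge5/8$. Define $\lambda_k=2\ln(1+\theta_k)$, $\Lambda_k=\sum_{j<k}\lambda_j$ and $\bar t_k=e^{\mathrm T}t_k/m$. As $0<\theta_k\le1$,

$$s_k^{\mathrm T}w_k=m\bar t_k\exp(-\Lambda_k)\quad\text{and}\quad\tfrac43\theta_k\le\lambda_k\le2\theta_k-\tfrac12\theta_k^2. \tag{13}$$

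First, we define a profile for the adversary. Let $\psi_0(u)=\big(\beta+u/(\kappa\beta)\big)^{-1}$ for $0\le u\le\kappa\beta(2-\beta)$, and let $\psi_0(u)=0$ for larger $u$. Let $\psi=\psi_0$, except that $\psi(u)=2/\beta+\beta^3-u$ on $[0,\beta^3]$. Then $\psi\ge\psi_0$, and $\psi$ is strictly decreasing on its support, which lies in $[0,2\beta]$.

The substitution $\xi=\beta+u/(\kappa\beta)$ gives $\int\psi_0^2\le\kappa$ and

$$\int\min\{1,\theta^2\psi_0^2\}=\kappa\beta\int_\beta^2\min\{1,\theta^2/\xi^2\}\,d\xi.$$

If the last integral is taken over $[0,2]$, its value is $2\theta-\theta^2/2$. It follows from (13) that

$$\int\psi^2\le\kappa+\tfrac92\beta\quad\text{and}\quad\kappa\beta(\lambda_k-\beta)\le\int\min\{1,\theta_k^2\psi^2\}\le\tfrac32\beta\lambda_k+\beta^3. \tag{14}$$

The simulated run continues while $k<K$ and $\Lambda_k<L-1$. Let $N$ be its length. At each iteration, set $u_i=(t_1+\dots+t_i)/m$, where $t_j$ denotes the current $j$th component of $t$. The adversary chooses $z_i=\psi(u_i)$ for $i\in\mathcal I_k$, except that the last two indices of $\mathcal I_k$ receive $Z$ and $-Z$, with $Z>0$ determined by (10).

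We show by induction that the run is well defined and that

$$\bar t_k\ge\kappa+5\beta\quad\text{whenever } k\le N \text{ and } \Lambda_k<L-1. \tag{15}$$

The inequality holds for $k=0$. Suppose that it holds at iteration $k<N$. For large $m$, the last two indices of $\mathcal I_k$ have $u_i>2\beta$. As $0\le t_i\le1$, comparison of left and right Riemann sums shows that

$$\int h-\frac{h(0)}m\le\frac1m\sum_it_ih(u_i)\le\int h$$

for every nonincreasing $h\ge0$ supported in $[0,2\beta]$. With $h=\psi^2$, (14) and (15) give $Z^2\ge\beta m/4$. For large $m$, the last two indices therefore cross for every step $\alpha_k\ge\omega$, one into $\mathcal P$ and the other into $\mathcal D$. With $h=\min\{1,\theta_k^2\psi^2\}$, (7) and (14) give

$$\kappa\beta(\lambda_k-\beta)-\frac1m\le\bar t_k-\bar t_{k+1}\le\tfrac32\beta\lambda_k+\beta^3+\frac2m. \tag{16}$$

If $\Lambda_{k+1}<L-1$ and $m$ is large, summing the upper bounds gives $1-\bar t_{k+1}\le\frac32\beta L+\beta\le3\beta L-5\beta$. This proves (15).

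Apply Lemma 4.1 to the run. By (13) and (15), the gap exceeds $\epsilon m$ while $\Lambda_k<L-1$. If $\Lambda_N<L-1$, then $N=K$ and there is nothing to prove. Otherwise it suffices to count the indices that cross in the first $N$ iterations.

In this case $\sum_{k<N}(\lambda_k-\beta)\ge L/2-1>0$. A term with $\theta_k\le\beta/2$ is nonpositive, so there is a last iteration $l<N$ with $\theta_l>\beta/2$. As $\lambda_l<2$, we have $\sum_{k<l}(\lambda_k-\beta)\ge L/2-3$. By (16), the number of indices with $[t_l]_i<1$ is at least

$$m(1-\bar t_l)\ge m\kappa\beta(L/2-3)-K. \tag{17}$$

These indices are of three kinds.

*Case 1: $i\notin\mathcal I_l$.* The index has crossed, unless it left $\mathcal I$ with $\theta\psi(u_i)=1$. The values $u_i$ are distinct on $\mathcal I$, so strict monotonicity of $\psi$ allows at most one such exception per iteration.

*Case 2: $i\in\mathcal I_l$ and $u_i\le\beta^3$.* Here $\theta_l\psi(u_i)>1$, so the index crosses at iteration $l$.

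*Case 3: $i\in\mathcal I_l$ and $u_i>\beta^3$.* Just before $t_i$ first decreased, $t_i=1$ and $u_i\le2\beta$. The ratio $u_i/t_i$ never increases while $i\in\mathcal I$, because in (7) each preceding index has a factor no larger than that of $i$. Hence $u_i\le2\beta t_i\le2\beta$ at iteration $l$, and

$$u_{i-1}=u_i-t_i/m\le u_i\big(1-1/(2\beta m)\big).$$

As $u_i$ is nondecreasing in $i$, there are at most $1+2\beta m\ln(2/\beta^2)$ indices of this kind.

Subtracting the exceptions in Case 1 and all indices in Case 3 from (17), the number of crossings is at least

$$\frac{m\beta L}{2}\Big(\kappa-\frac{6+4\ln(2/\beta^2)}{L}\Big)-2K-1.$$

Finally, $2/\beta^2\le K^2/2$ and $K\ge64$, so $6+4\ln(2/\beta^2)<9\ln K$. The stated bound follows for large $m$. □

### 4.4 Centering

For unprojected methods, centering improves the known bound from $O(mL^2)$ to $O(\sqrt m\,L)$. This might suggest that $L^2/\delta$ can be improved to $L/\sqrt\delta$. The next result rules this out for Algorithm 1 under a floor.

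**Theorem 4.3.** *Let $L\ge2$, let $K\ge L^2$ be an integer, and let $\omega\in(0,1]$. For all sufficiently large $m$ and every strategy with floor $\omega$, there is a problem (LP) with the following property. If $k\le K$ and $s_k^{\mathrm T}w_k\le\epsilon m$, then $v_k$ has at least $10^{-4}mL^2/K$ shifted indices.*

*Proof.* Let $\beta=L/(384K)$ and $\phi_i^+=\max\{\phi_i,0\}$. Define $\Phi_k=\sum_{i\in\mathcal I_k}\phi_i^+$ and $A_k=\sum_{j<k}\alpha_j\Phi_j$. The simulated run continues while $k<K$ and $A_k\le Lm/12$. It is shown below, by induction, that $|\mathcal I_k|\ge m/2$ at every such iteration.

Let $E=\sum_{i\in\mathcal I}\pi_i\phi_i^2$ and $r=\lfloor\beta\Phi\rfloor$. At least $\Phi$ indices have $\phi_i>0$. Among them, let $i_1,\dots,i_r$ have the smallest products $\pi_i$, and set

$$z_{i_j}=\frac{2\beta\Phi}{j+16\beta^2m},\qquad j=1,\dots,r.$$

Let $\bar\pi$ be the largest of these $r$ products, or zero if $r=0$. Then

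$$\sum_{j=1}^r\pi_{i_j}z_{i_j}^2\le\frac{\bar\pi\Phi^2}{4m}\le\frac{\bar\pi(\Phi-r)^2}{2m}\le\frac E2.$$

The last inequality follows from the Cauchy–Schwarz inequality applied to the other indices with $\phi_i>0$.

The floor gives $\sum_{\mathcal I}\pi_i\phi_i\ge\omega\sum_{\mathcal I}\pi_i$. Hence $E\ge\omega^2\sum_{\mathcal I}\pi_i$ and $\sum_{\mathcal I}\pi_i(1+\phi_i^2)\le2E/\omega^2$. At least $m/4$ indices of $\mathcal I$ have not been selected, so for $m\ge8$ two of them satisfy

$$\pi_i(1+\phi_i^2)\le16E/(\omega^2m).$$

Give these two *special* indices values $z_i$ of opposite signs, each supplying half of the amount still needed in (10). Set all other $z_i$ to zero. Each special index has $\pi_iz_i^2\ge E/4$, and so $z_i^2\ge\omega^2m(1+\phi_i^2)/64$. If $m>320/\omega^4$, then $\omega|z_i|>2+|\phi_i|$. By (6), the special indices cross, one into $\mathcal P$ and the other into $\mathcal D$.

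Next we bound the progress of the strategy. *Mark* an index when it is special or satisfies $\alpha|z_i|>1/2$. An iteration marks at most $4\alpha\beta\Phi+2$ indices, and unmarked indices remain in $\mathcal I$. Thus, if $k\le K$ and $A_k\le Lm/12$, at most $\beta Lm/3+2K\le m/2$ indices have been marked, for large $m$. This proves the claim that $|\mathcal I_k|\ge m/2$.

By (5), an iteration multiplies the product of an unmarked index by

$$(1-\tfrac12\alpha\phi_i)^2-\tfrac14\alpha^2z_i^2\ge(1-\tfrac12\alpha\phi_i^+)^2(1-\alpha^2z_i^2)\ge\exp(-2\alpha\phi_i^+-2\alpha^2z_i^2).$$

The sum of $\alpha^2z_i^2$ over unmarked indices is at most

$$\int_0^\infty\min\big\{\tfrac14,\,(2\alpha\beta\Phi/\xi)^2\big\}\,d\xi=2\alpha\beta\Phi.$$

It follows that the sum of $\ln(1/\pi_i)$ over the indices unmarked at $v_k$ is at most $(2+4\beta)A_k\le3A_k$. While $A_k\le Lm/12$, the arithmetic-geometric mean inequality gives

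$$s_k^{\mathrm T}w_k\ge\tfrac12m\exp(-L/2)>\epsilon m.$$

Apply Lemma 4.1. If some $v_k$ with $k\le K$ has gap at most $\epsilon m$, the simulated run must have ended at some $N\le k$ with $A_N>Lm/12$. By (6), index $i_j$ crosses whenever $j\le\alpha\beta\Phi-16\beta^2m$. The number of crossings is therefore at least

$$\beta A_N-K(16\beta^2m+1)\ge\frac{mL^2}{9216K}-K,$$

which exceeds $10^{-4}mL^2/K$ for large $m$. □

**Corollary 4.1.** *Suppose that a strategy produces an $(\epsilon,\delta)$-solution of every problem (LP) within $K$ iterations. Suppose also that it has a floor, which may depend on $\epsilon$ and $\delta$ but not on $m$.*

**(i)** *If $L\ge2$ and $\delta\le5\cdot10^{-5}$, then $K\ge10^{-4}L^2/\delta$.*

**(ii)** *If the targets are zero, then $K\ge(1-o(1))L^2/(4\delta)$ as $\delta\to0$ and $L/\ln(1/\delta)\to\infty$.*

*Proof.* For (i), Theorem 4.3 with $\bar K=\max\{K,\lceil L^2\rceil\}$ gives $\bar K\ge10^{-4}L^2/\delta\ge2L^2$. Hence $\bar K=K$.

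For (ii), fix $\eta\in(0,1)$ and let $\bar K=\lfloor(1-\eta)L^2/(4\delta)\rfloor$. In the stated limit, $L^2/\bar K\to0$ and $(\ln\bar K)/L\to0$. The bound of Theorem 4.2 for $\bar K$ is then at least $(1-o(1))\delta m/(1-\eta)$, which eventually exceeds $\delta m$. Thus $K>\bar K$. □

Part (ii) matches Corollary 3.1, including the constant.

## 5 The Roles of Projection and Retained Shifts

Without projection, the same direction has no dimension-free bound. Dimension-dependent lower bounds for long-step methods go back to Todd and Ye [13]. The following example is included because it shows that most of the individual products remain large, so that disregarding a few constraints does not help.

**Proposition 5.1.** *For each integer $T\ge1$ there is a linear program with $m=24T^2+2T$ and a starting point satisfying Assumption 2.1 and $s_0\cdot w_0=e$, with the following property. If the targets are zero and the steps keep $s$ and $w$ positive, then $24T^2$ products remain at least $1/4$ during the first $T$ iterations.*

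*Proof.* Use variables $\xi,x_1,\dots,x_T$ and constants $\xi_j=12T-6j+2$. The constraints are $24T^2$ copies of $\xi\ge0$, together with

$$s_j'=x_j\ge0\quad\text{and}\quad s_j''=x_j-\xi+\xi_j\ge0,\qquad j=1,\dots,T.$$

Start at $\xi=12T$ and $s_j''=1$, take $[w_0]_i=1/[s_0]_i$, and set $g=J^{\mathrm T}w_0$. The multipliers of the copies remain equal to one another; let $F$ be their sum. The dual equations give $w_j'+w_j''\ge1$ and $F=T+\sum_jw_j''\ge T$.

All products remain at most one by (8). As the step keeps $s$ positive, (5) shows that a multiplier can at most double in one iteration. If $\xi\ge\xi_j+4$, then $s_j'\ge4$ and $w_j'\le1/4$. At the next iterate, $w_j'\le1/2$, so $w_j''\ge1/2$, $s_j''\le2$ and $\xi\ge\xi_j-2$. By induction, $\xi\ge12T-6k$ at iterate $k\le T$. The product for each copy is $\xi F/(24T^2)\ge1/4$. □

The bound on the number of projections also fails if the residuals are left on the right-hand side, as they are in (2).

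**Proposition 5.2.** *Fix $\alpha\in(0,1]$. For every sufficiently large even $m$ there is a problem (LP) with two variables on which the iteration defined by (2), with step $\alpha$, projects $s_i$ or $w_i$ for every $i$ within two iterations.*

*Proof.* Let $z=(\sqrt{m/3},\sqrt{2m/3},0,\dots,0)$, $d=-\frac12(e+z)$ and $h=-\frac12(e-z)$, so that $d^{\mathrm T}h=0$. For large $m$, a step with $\Delta s=d$ and $\Delta w=h$ projects exactly the first two slacks. It gives $q=0$ and $p_i=-1-\alpha d_i$ for $i=1,2$. For $i>2$, it gives $s_i=w_i=1-\alpha/2$.

Define $d_i'=p_i$ for $i=1,2$. For $i>2$, define

$$d_i'=\nu+(-1)^iZ\quad\text{and}\quad h_i'=-(1-\alpha/2)-d_i'.$$

Choose $\nu$ so that $h^{\mathrm T}d'=0$. As $m$ is even, this choice does not depend on $Z$. The first two rows of $J=(d\;\;d')$ have determinant $d_2-d_1\ne0$, so $h_1'$ and $h_2'$ may be chosen to give $J^{\mathrm T}h'=0$.

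For this $J$, the first two systems (2) are solved by $(J\Delta x,\Delta w)=(d,h)$ and $(d',h')$. Both solutions are unique, by the argument of Lemma 3.1(iii) and the nonsingularity of the first two rows of $J$. For large $Z$, the second step makes $s_i$ or $w_i$ negative for every $i>2$. □

## 6 Conclusions

For a convex quadratic program with a strictly feasible, well-centered primal-dual starting point, projection with retained shifts replaces the number of constraints in the affine-scaling iteration bound by $1/\delta$, where $\delta$ is the fraction of constraints that may be shifted. The resulting order $L^2/\delta$ is optimal among the strategies with a floor defined in Section 4. With zero targets, a constant step is asymptotically optimal among them for small $\delta$ and high accuracy.

These results concern Algorithm 1. They are not bounds for the implementation of Gill and Zhang, which uses positive parameters and corrects its residuals. The upper bound does not cover nonlinear constraints or infeasible starting points, and it does not control the size of the shifts. The lower bounds do not cover methods that combine several directions in one step or release projected variables. Whether such methods can improve on $L^2/\delta$ remains open.

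## References

[1] Gill, P.E., Zhang, M.: A projected-search interior-point method for nonlinearly constrained optimization. Comput. Optim. Appl. **88**, 37–70 (2024)

[2] Gill, P.E., Kungurtsev, V., Robinson, D.P.: A shifted primal-dual penalty-barrier method for nonlinear optimization. SIAM J. Optim. **30**(2), 1067–1093 (2020)

[3] Ferry, M.W., Gill, P.E., Wong, E., Zhang, M.: A class of projected-search methods for bound-constrained optimization. Optim. Methods Softw. (2023). https://doi.org/10.1080/10556788.2023.2241769

[4] Monteiro, R.D.C., Adler, I., Resende, M.G.C.: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. **15**(2), 191–214 (1990)

[5] Monteiro, R.D.C., Adler, I.: Interior path following primal-dual algorithms. Part II: Convex quadratic programming. Math. Program. **44**, 43–66 (1989)

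[6] Lee, Y.T., Sidford, A.: Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033 (2019)

[7] Vladu, A.: Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices. arXiv:2504.20619 (2025)

[8] Mądry, A.: Navigating central path with electrical flows: From flows to matchings, and back. In: Proc. 54th IEEE Symposium on Foundations of Computer Science, pp. 253–262 (2013)

[9] Ulbrich, M., Ulbrich, S.: Primal-dual interior-point methods for PDE-constrained optimization. Math. Program. **117**, 435–485 (2009)

[10] Forsgren, A., Gill, P.E., Wong, E.: Primal and dual active-set methods for convex quadratic programming. Math. Program. **159**, 469–508 (2016)

[11] Cartis, C., Yan, Y.: Active-set prediction for interior point methods using controlled perturbations. Comput. Optim. Appl. **63**, 639–684 (2016)

[12] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

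[13] Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
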